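# The Distortion of Sybil-Resilient Social Choice

Claude

*Autonomous unpublished manuscript*

## Abstract

Shahaf, Shapiro and Talmon showed that a community with less than one-third sybils can vote in a way that is *safe*, so sybils cannot force a change of the status quo, and *live*, so unanimous genuine agents can. Meir et al. extended this to a fraction $\sigma$ of sybils and a fraction $\mu$ of abstainers, under the tight condition $3\sigma+2\mu<1$. Under the same condition, and for metric preferences, we strengthen liveness to a guarantee on every profile: the cost of the outcome to the genuine agents is within a bounded factor, the *distortion*, of the optimum.

Let $\Lambda=(1+\sigma+2\mu)/(1-3\sigma-2\mu)$. For ranked ballots, where safety means that a genuine majority supports any change, we give a lottery that is safe in expectation and has the optimal distortion $1+2\Lambda$. In large elections with at least three alternatives, a rule that is safe with certainty can attain this value if and only if $7\sigma+6\mu\ge1$, and then a deterministic rule does. For updating a parameter in a proper metric space, where safety means that any change lowers the genuine cost, the optimal distortion is $\Lambda$. If the update must lie between the status quo and the genuine median, then $\Lambda$ is attainable for every status quo and all parameters exactly in median spaces.

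## 1 Introduction

An online community that cannot remove all of its fake identities has two things to fear from a vote. The sybils may push through a change that the genuine agents oppose. Or the precautions taken against them may hold the community in a state that all of its genuine members dislike.

Shahaf, Shapiro and Talmon [2019] address the first concern by *sybil safety* and the second by *sybil liveness*. Their main results combine the two for sybil penetration below one third. This threshold cannot be raised [Meir et al., 2022], so the room for improvement lies in what is guaranteed below it. Liveness asks only that the genuine agents can obtain a change by coordinating their votes. If they split evenly between two nearly identical remedies for a very bad status quo, a safe and live rule may adopt neither. The conservative ordinal rule of Shahaf et al. behaves in just this way.

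We therefore ask for more. Following the literature on metric distortion, we place the genuine agents and the alternatives in a metric space. A rule has *distortion* at most $D$ if, on every profile and whatever the sybils do, the total distance from the genuine agents to the outcome is at most $D$ times the minimum possible. Finite distortion implies liveness. We show that safety is compatible with finite distortion throughout the range $3\sigma+2\mu<1$, where $\sigma$ bounds the fraction of sybils and $\mu$ is the fraction of abstainers. The bounds do not grow with the number of alternatives or the dimension, and are expressed through

$$\Lambda=\frac{1+\sigma+2\mu}{1-3\sigma-2\mu}.$$

We start with a single proposal, which already forces distortion $1+2\Lambda$ for ranked ballots and $\Lambda$ for ballots that report ideal points (Theorem 1). These lower bounds hold exactly when $(1-\sigma)n$ is even, where $n$ is the number of agents. This is the sense in which we call a bound optimal.

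Our main results concern ordinal elections, where a change is safe if a genuine majority prefers it to the status quo. We give a lottery that is safe in expectation and has distortion $1+2\Lambda$ for any number of alternatives (Theorem 2). Under full participation this is $(3-\sigma)/(1-3\sigma)$. We then give a deterministic safe agenda, whose distortion is $1+2\Lambda$ when $7\sigma+6\mu\ge1$ and below $5$ otherwise (Theorem 3). When $7\sigma+6\mu<1$, no rule that is safe with certainty attains $1+2\Lambda$ in large elections with three or more alternatives (Theorem 4). Thus, besides one third, there is a second tipping point at one-seventh sybil penetration. Below it we bound the deterministic optimum but do not determine it.

Lastly, we extend parameter update from the line to every proper metric space. One rule attains the optimal distortion $\Lambda$ and moves only when doing so lowers the genuine cost (Theorem 5). In median spaces it also stays between the status quo and the genuine median. In every other proper space, this requirement is incompatible with distortion $\Lambda$ for some status quo and small $\sigma$ (Theorem 6).

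**Related Work.** The model is due to Shahaf et al. [2019], building on Shapiro and Talmon [2018]. The closest later work is that of Meir et al. [2022]. They add abstention, prove that $3\sigma+2\mu<1$ is necessary and sufficient for one proposal, and also treat multiple alternatives, the line and the hypercube. Their *Reality-Enforcing* mechanism adds virtual votes for the status quo, and our lottery and our update rule are instances of it. Their quantitative liveness counts how many genuine agents must change their votes to force an outcome, while we measure the outcome on the votes actually cast. They conjecture that their mechanism, with suitable base rules, has similar guarantees in other metric spaces. Theorems 5 and 6 answer this for exact safety and two natural base rules.

Metric distortion was introduced by Anshelevich et al. [2018]. Without sybils or a safety constraint, the deterministic optimum is $3$ [Gkatzelis et al., 2020]. Anagnostides et al. [2022] bound distortion when ballots are missing. Charikar et al. [2024] prove that maximal lotteries [Fishburn, 1984] have distortion $3$. Our Lemma 2 uses their decomposition by distance from the optimum and extends their theorem to perturbed margins. Cai et al. [2026] analyze a different approximation of maximal lotteries, and Khalaf et al. [2026] study lotteries that maximize the worst-case winning probability under uncertain margins.

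Our agenda climbs a covering relation, a classical idea [Miller, 1980]. The relation adapts the weighted uncovered set of Munagala and Wang [2019], and Lemma 3 is a form of their two-step estimate (see also [Kempe, 2020]). Fujii et al. [2026] and Ghasemi et al. [2026] maintain a weighted uncovered incumbent as candidates arrive online. Barak et al. [2024] bound the cost of a median computed from corrupted points, and the distortion half of Theorem 5 is a variant of their argument. To our knowledge, distortion has not previously been studied under sybil safety.

## 2 Abstract Model

There are $n$ agents $V=H\uplus S$, where $H$ are genuine and $S$ are sybils, with $|S|\le s=\sigma n$. Exactly $p=\mu n$ agents abstain. Every genuine agent has preferences, and reports them sincerely if she votes. Sybils behave arbitrarily. The set of alternatives $A$ contains the status quo $r$. A voting rule knows $n$, $s$ and $r$, sees the $n-p$ ballots, and returns an alternative or a lottery over alternatives.

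Throughout we assume $3\sigma+2\mu<1$ and write

$$h=n-s,\qquad q=s+p,\qquad \Delta=h-2q>0,\qquad \varepsilon=\frac{2q}{h}<1 .$$

Then $|H|\ge h$, and

$$\Lambda=\frac{h+2q}{\Delta}=\frac{1+\varepsilon}{1-\varepsilon},\qquad \Lambda+1=\frac{2h}{\Delta}.$$

Note that $\Lambda\ge2$ if and only if $7\sigma+6\mu\ge1$.

The genuine agents and the alternatives are located in a metric space with distance $d$. The *genuine cost* of $a$ is $C(a)=\sum_{v\in H}d(v,a)$, where the sum includes genuine abstainers. We put $\bar C=C/|H|$ and extend both to lotteries by expectation. We consider two kinds of ballots.

- In an *ordinal election*, $A$ is finite and $d$ is unknown to the rule. Ballots are strict rankings, and for a genuine agent $a\succ_v b$ implies $d(v,a)\le d(v,b)$.
- In *parameter update*, $(A,d)$ is a known metric space that is *proper*, meaning that closed balls are compact. Agents are located in $A$, and a ballot is a point of $A$.

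### 2.1 Sybil Safety and Distortion

A *base rule* $\mathcal B$ maps the preferences of the genuine agents to a set $\mathcal B(H)$ of acceptable changes.

**Definition 1** (Sybil Safety [Shahaf et al., 2019]). A rule is *safe* with respect to $\mathcal B$ if, in every instance, its outcome belongs to $\mathcal B(H)\cup\{r\}$ with probability one.

Let $I(x,y)=\{z: d(x,z)+d(z,y)=d(x,y)\}$ be the set of points between $x$ and $y$. A *genuine median* is a minimizer of $C$.

**Definition 2** (Base Rules). A rule is

1. *majority-safe* if it is safe with respect to $A_r(H)$, the set of alternatives that more than half of $H$ prefer to $r$;
2. *cost-safe* if it is safe with respect to $\{a: C(a)<C(r)\}$;
3. *median-safe* if it is safe with respect to $\bigcap_m I(r,m)$, where $m$ ranges over the genuine medians.

We use the first notion for ordinal elections and the other two for parameter update. Majority safety for one proposal and median safety on the line are the notions of Shahaf et al. and Meir et al.

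**Definition 3** (Distortion). A rule has *distortion at most $D$* if its outcome $\pi$ satisfies $C(\pi)\le D\cdot C(b)$ for every $b\in A$ in every instance. The instances range over all locations, all sets of at most $s$ sybils, all sybil ballots and all sets of $p$ abstainers.

A rule is *live* if, for every $a\ne r$ and all sybil ballots, the genuine voters have ballots that elect $a$.

**Observation 1.** *A rule with finite distortion is live.*

*Proof.* Locate all genuine agents at $a$, with every other alternative at positive distance. Then $a$ is the only alternative of cost zero, so it is elected with probability one whatever the sybils do. ∎

## 3 Distortion for One Proposal

We first record what a single pairwise vote reveals about the genuine agents. Let $n_{ab}$ be the number of ballots that rank $a$ above $b$.

**Definition 4** (Certified Support). For $a\ne b$, the *certified support* of $a$ against $b$ is $k(a,b)=(n_{ab}-s)/h$.

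The condition $k(a,b)>1/2$ says that $n_{ab}>(1/2+\sigma/2)n$. This is the $\sigma/2$-supermajority of Shahaf et al.

**Lemma 1** (Certified Support). *For $a\neq b$, at least a $k(a,b)$-fraction of $H$ prefers $a$ to $b$. Moreover,*

$$k(a,b)+k(b,a)=\kappa,\qquad\text{where }\ \kappa:=\frac12+\frac1{\Lambda+1}.$$

*Proof.* The fraction is at least

$$\frac{n_{ab}-|S|}{n-|S|}=1-\frac{n-n_{ab}}{n-|S|}\ge1-\frac{n-n_{ab}}{h}=k(a,b).$$

The sum equals $(n-p-2s)/h=(h-q)/h=1/2+\Delta/(2h)$. ∎

A proposal that just misses the supermajority must be rejected, although its true support may be large. This gives our basic lower bound, by the indistinguishability argument that Meir et al. use for the threshold.

**Theorem 1** (The Price of Safety). *Let $h$ be even and $|A|\ge2$.*

1. *An ordinal rule that keeps $r$ with probability one whenever $A_r(H)=\emptyset$ has distortion at least $1+2\Lambda$. This includes every majority-safe rule.*
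2. *An update rule that is cost-safe or median-safe has distortion at least $\Lambda$.*

*Proof.* Fix $a\ne r$. Let $h/2+s$ ballots support $a$, and let the other $h/2-p=\Delta/2+s$ ballots support $r$. In the ordinal case every ballot ranks $a$ and $r$ in the top two places, followed by the remaining alternatives in a fixed order.

Suppose that $s$ of the ballots for $a$ come from sybils and that the abstainers support $r$. Then $H$ is split evenly. In the ordinal case $A_r(H)=\emptyset$. In the update case $r$ minimizes $C$, by the triangle inequality. Either way, the rule must keep $r$ on these ballots.

Now suppose that $s$ of the ballots for $r$ come from sybils and that the abstainers support $a$. Then $h/2+q$ genuine agents support $a$ and $\Delta/2$ support $r$. In the update case $C(r)/C(a)=(h+2q)/\Delta=\Lambda$. In the ordinal case, place $r$ at $0$ on the line, its supporters at $1$, $a$ and its supporters at $2$, and the other alternatives far away. Then $C(a)=\Delta/2$ and $C(r)=\Delta/2+h+2q$, and the ratio is $1+2\Lambda$. ∎

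## 4 Distortion of Sybil-Resilient Ordinal Elections

We now allow any finite number of alternatives and ask whether the bound for one proposal can still be met. We first explain our choice of base rule.

**Remark 1.** Shahaf et al. state their ordinal theorem for a base rule that accepts only the genuine Condorcet winner when there is one. Safety in that sense excludes finite distortion. Let $s\ge1$ and $p=0$, let half of the ballots be $a\succ b\succ r$, and let half be $b\succ a\succ r$. Discarding one ballot can make either $a$ or $b$ the Condorcet winner. So $r$ must be kept, however far away it is.

Their rule is majority-safe but, contrary to the statement of their Theorem 2, does not satisfy the stronger requirement. Take $n=10$, with five ballots $b\succ c\succ r$ and five ballots $c\succ r\succ b$, one of the latter being the only sybil. Only $c$ beats $r$ by a supermajority, so their rule elects $c$, while the genuine Condorcet winner is $b$.

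**An Optimal Lottery.** Let $g_H(a,b)$ be the number of genuine agents who prefer $a$ to $b$ minus the number who prefer $b$ to $a$. We extend matrices indexed by $A$ bilinearly to lotteries.

**Definition 5** (Safety in Expectation). A rule is *safe in expectation* if its outcome $\pi$ always satisfies $g_H(\pi,r)\ge0$, and it keeps $r$ with probability one whenever $A_r(H)=\emptyset$.

For one proposal this is the same as majority safety. For more alternatives it is weaker, but Theorem 1 still applies.

A *maximal lottery* of a skew-symmetric matrix $g$ is a lottery $\pi$ with $g(a,\pi)\le0$ for all $a\in A$. One exists by the minimax theorem, and can be found by linear programming.

**Definition 6** (Anchored Lottery Rule). Let

$$g(a,b)=n_{ab}-n_{ba}+q\,\big(\mathbf 1[a=r]-\mathbf 1[b=r]\big).$$

If $g(a,r)\le0$ for all $a$, keep $r$. Otherwise, return any maximal lottery of $g$.

In both cases the outcome is a maximal lottery of $g$. It need not be one of $g_H$, and even a small probability on a distant alternative could make the distortion large. The next lemma rules this out.

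**Lemma 2** (Stability of Maximal Lotteries). *Let $0\le\varepsilon<1$, and let $g$ be any skew-symmetric matrix with $|g(a,b)-g_H(a,b)|\le\varepsilon|H|$ for all $a,b$. Then every maximal lottery $\pi$ of $g$ satisfies*

$$C(\pi)\le\Big(1+2\,\frac{1+\varepsilon}{1-\varepsilon}\Big)\,C(o)\qquad\text{for every }o\in A .$$

*Proof.* Write $x_a=d(a,o)$ and $\delta_v=d(v,o)$. For $t\ge0$, let $B_t=\{a: x_a\le t\}$ and $\theta(t)=\pi(A\setminus B_t)$. All integrals below are over the bounded set $\{t\ge0:\theta(t)>0\}$. Put $X=\int\theta(t)\,dt$.

For such $t$, let $\beta_t$ be $\pi$ conditioned on $A\setminus B_t$. Let $\alpha_t$ be $\pi$ conditioned on $B_t$ if $\theta(t)<1$, and the point mass at $o$ otherwise. In both cases $\alpha_t$ is supported on $B_t$, and $\pi=(1-\theta(t))\alpha_t+\theta(t)\beta_t$. Since $g(\alpha_t,\alpha_t)=0$, maximality gives

$$\theta(t)\,g(\alpha_t,\beta_t)=g(\alpha_t,\pi)\le0 .$$

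Hence $g_H(\alpha_t,\beta_t)\le\varepsilon|H|$. Let $f_v(t)$ be the probability that $a\succ_v b$ for independent $a\sim\alpha_t$ and $b\sim\beta_t$. The two supports are disjoint, so $g_H(\alpha_t,\beta_t)=\sum_{v\in H}(2f_v(t)-1)$, and therefore

$$\frac1{|H|}\sum_{v\in H}f_v(t)\le\frac{1+\varepsilon}{2}.\tag{1}$$

We use (1) twice. First we bound the excess cost of $\pi$. Fix $v\in H$ and $b$ in the support of $\pi$, and let $y=\min\{x_a: a=b\text{ or }b\succ_v a\}$. For an $a$ attaining this minimum, $d(v,b)\le d(v,a)\le\delta_v+y$. If $t<y$, then $b\notin B_t$ and $v$ ranks all of $B_t$ above $b$. Thus

$$d(v,b)-\delta_v\le y\le\int\mathbf 1[b\notin B_t]\ \Pr_{a\sim\alpha_t}[a\succ_v b]\,dt .$$

The expectation of the right-hand side over $b\sim\pi$ is $\int\theta(t)f_v(t)\,dt$. Averaging over $v$ and applying (1) gives

$$\bar C(\pi)-\bar C(o)\le\frac{1+\varepsilon}{2}\,X.\tag{2}$$

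Next we bound $X$. If $a\in B_t$ and $b\succ_v a$, then

$$x_b\le d(v,b)+\delta_v\le d(v,a)+\delta_v\le t+2\delta_v .$$

It follows that $\theta(t)(1-f_v(t))\le\pi(\{b: t<x_b\le t+2\delta_v\})$. Each $b$ belongs to this set for an interval of values of $t$ of length at most $2\delta_v$. So $\int\theta(t)(1-f_v(t))\,dt\le2\delta_v$. Averaging over $v$ and applying (1) gives

$$\frac{1-\varepsilon}{2}\,X\le2\,\bar C(o).\tag{3}$$

Substituting (3) into (2) proves the lemma. ∎

**Theorem 2** (Resilience of the Anchored Lottery Rule). *For every finite $A$, the Anchored Lottery Rule is safe in expectation and has distortion at most $1+2\Lambda$. For even $h$, no rule that is safe in expectation does better.*

*Proof.* The observed margin $n_{ab}-n_{ba}$ counts at most $s$ sybils and omits at most $p$ genuine agents. So it differs from $g_H(a,b)$ by at most $q$. Consequently, for all $a$ and $b$,

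$$|g(a,b)-g_H(a,b)|\le2q\le\varepsilon|H|\qquad\text{and}\qquad g(a,r)\le g_H(a,r).$$

The first inequality and Lemma 2 give the distortion bound. The second gives $g_H(\pi,r)\ge g(\pi,r)=-g(r,\pi)\ge0$. If $A_r(H)=\emptyset$, it also gives $g(a,r)\le0$ for all $a$, so $r$ is kept. Optimality is Theorem 1. ∎

**An Efficient Deterministic Agenda.** A community may want every change that is actually made to have a genuine majority. Our deterministic rule achieves this using two levels of certified support. Let $\lambda$ be the least number such that

$$\lambda\ge\Lambda\qquad\text{and}\qquad\frac1\lambda+\frac1{\lambda+1}\le\kappa .\tag{4}$$

At $\lambda=\Lambda$ the second condition reads $1/\Lambda\le1/2$, so $\lambda=\Lambda$ when $\Lambda\ge2$. When $\Lambda<2$ we have $\kappa>5/6$, so $\Lambda<\lambda<2$.

**Definition 7** (Certified Covering). Write $a\to b$ if $a=b$ or $k(a,b)\ge1/(\lambda+1)$. Write $a\Rightarrow b$ if $a=b$ or $k(a,b)\ge1/\lambda$. We say that $b$ *covers* $a$ if there is no $c\in A$ with $a\to c\Rightarrow b$.

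**Lemma 3** (Two Steps). *If $a\to c\Rightarrow b$, then $C(a)\le(1+2\lambda)\,C(b)$.*

*Proof.* Let $P=\{v\in H: d(v,a)\le d(v,c)\}$ and $Q=\{v\in H: d(v,c)\le d(v,b)\}$. By Lemma 1 and $\lambda\ge1$, we have $|P|\ge|H|/(\lambda+1)$ and $|Q|\ge|H|/\lambda$. Put $x=d(a,b)$, $y=d(c,b)$ and $\delta_v=d(v,b)$. The triangle inequality gives:

- $d(v,a)-\delta_v\le x$ for all $v\in H$;
- $d(v,a)-\delta_v\le y$ and $2\delta_v\ge x-y$ for $v\in P$;
- $2\delta_v\ge y$ for $v\in Q$;
- $2\delta_v\ge x$ for $v\in P\cap Q$.

If $x\le y$, then $\bar C(a)-\bar C(b)\le y\le2\lambda\bar C(b)$. If $x>y$, then $2\delta_v\ge y\,\mathbf 1[v\in Q]+(x-y)\,\mathbf 1[v\in P]$ for all $v$, and so

$$\bar C(a)-\bar C(b)\le y+\frac{\lambda}{\lambda+1}(x-y)=\lambda\Big(\frac y\lambda+\frac{x-y}{\lambda+1}\Big)\le2\lambda\,\bar C(b).\qquad∎$$

**Algorithm 1** (Covering Agenda). If some $c$ has $k(c,b)>1/2$ for all $b\ne c$, elect $c$. Otherwise, let $r$ be the current alternative. As long as some alternative covers the current one, move to such an alternative. Elect the alternative at which the process stops.

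**Theorem 3** (Resilience of the Covering Agenda). *Algorithm 1 stops after fewer than $|A|$ moves, is majority-safe, and has distortion at most $1+2\lambda$. If $7\sigma+6\mu\ge1$, this bound equals $1+2\Lambda$ and is optimal for even $h$. Otherwise it is less than $5$.*

*Proof.* An alternative $c$ elected in the first step satisfies $c\to b\Rightarrow b$ for all $b$, so nothing covers it. By Lemma 1 it is either $r$ or a member of $A_r(H)$.

For the remaining case, let $N(a)=\{c: a\to c\}$ and suppose that $b$ covers $a$. Then $b\notin N(a)$, since otherwise $a\to b\Rightarrow b$. Every $c\in N(a)$ has $k(c,b)<1/\lambda$, so Lemma 1 and (4) give

$$k(b,c)>\kappa-\frac1\lambda\ge\frac1{\lambda+1}.$$

Thus $N(a)\subseteq N(b)$, and the inclusion is strict because $b\in N(b)$. The sets therefore grow strictly along the walk $r=a_0,a_1,\dots,a_j$, and $j<|A|$.

If $j\ge1$, then $a_j\notin N(a_{j-1})\supseteq N(r)$. Hence $k(r,a_j)<1/(\lambda+1)\le1/(\Lambda+1)$. By Lemma 1, $k(a_j,r)>1/2$ and $a_j\in A_r(H)$. This proves safety.

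In all cases nothing covers the winner, so Lemma 3 bounds the distortion. The last two claims follow from the discussion after (4) and from Theorem 1. ∎

**Remark 2.** Both of our rules elect an alternative $c$ that beats all others by a $\sigma/2$-supermajority, if there is one. For the lottery, this holds because then $g(c,b)>0$ for all $b\neq c$. For one proposal, both rules coincide with the supermajority rule of Shahaf et al.

**The Tipping Point at One Seventh.** The condition $7\sigma+6\mu\ge1$ in Theorem 3 cannot be removed by a better rule. Define

$$L=\frac{\Lambda-1+\sqrt{(\Lambda+1)(\Lambda+25)}}{2},\qquad G=L-(1+2\Lambda).$$

**Theorem 4** (Below the Tipping Point). *Fix rational $\sigma,\mu$ with $7\sigma+6\mu<1$, and let $|A|\ge3$. Let $n\to\infty$ with $s$ and $p$ integers and $h$ even. Then $G>0$, and:*

1. *every deterministic majority-safe rule has distortion at least $L-o(1)$;*
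2. *every randomized majority-safe rule has distortion at least $1+2\Lambda+\dfrac{G^2}{G+L-1}-o(1)$.*

*Proof.* The number $z=L+1$ is the positive root of $\varphi(z)=z^2-(\Lambda+1)(z+6)$. Since $1\le\Lambda<2$,

$$\varphi(2\Lambda+2)=2(\Lambda+1)(\Lambda-2)<0\qquad\text{and}\qquad\varphi(6)=12(2-\Lambda)>0 .$$

So $4\le2\Lambda+2<z<6$, and in particular $G>0$. Put $\eta=3/z-1/2\in(0,1/4)$ and $y=\lfloor\eta h\rfloor$. Then $y<h/3<\Delta/2$.

Consider the following ballots, with any further alternatives ranked last. The final two columns give two possible vectors of distances to $(a,b,r)$.

| Type | Ranking | Number of ballots | Distances I | Distances II |
|---|---|---|---|---|
| 1 | $b\succ a\succ r$ | $h/2+s$ | $(2,0,2)$ | $(1,1,3)$ |
| 2 | $r\succ b\succ a$ | $y$ | $(3,1,1)$ | $(1,1,1)$ |
| 3 | $a\succ r\succ b$ | $\Delta/2+s-y$ | $(1,1,1)$ | $(0,2,2)$ |

There are $n-p$ ballots, and each vector is consistent with its ranking. All the vectors occur in one graph with unit edges. Its vertices are $a$, $b$, $r$, a vertex adjacent to all three, a vertex adjacent to $b$ and $r$, and a vertex adjacent to $a$ and $b$. Further alternatives are attached far away.

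Suppose that $s$ ballots of type 1 come from sybils and that the abstainers have type 2. Then exactly half of $H$ prefers $b$ to $r$, so $A_r(H)\subseteq\{a\}$. On these ballots a majority-safe rule therefore elects $a$ with some probability $\gamma$, and keeps $r$ otherwise.

In instance I, $s$ ballots of type 3 come from sybils and the abstainers have type 1. The genuine agents of the three types number $h/2+q$, $y$ and $\Delta/2-y$. With distances I,

$$C(b)=\Delta/2,\qquad C(r)=(1+2\Lambda)\,C(b),\qquad C(a)=C(r)+2y .$$

As $n\to\infty$, the ratio $C(a)/C(b)$ tends to

$$1+2\Lambda+2\eta(\Lambda+1)=(\Lambda+1)(1+6/z)-1=L .$$

The distortion is thus at least $1+2\Lambda+\gamma G-o(1)$.

In instance II, $s$ ballots of type 1 come from sybils and the abstainers have type 3. The genuine agents number $h/2$, $y$ and $h/2-y$. With distances II, $C(a)=h/2+y$ and $C(r)=5h/2-y$. The ratio $C(r)/C(a)$ tends to $3/(1/2+\eta)-1=L$. The distortion is thus at least $L-\gamma(L-1)-o(1)$.

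For $\gamma\in\{0,1\}$, one of the two bounds is $L-o(1)$. For general $\gamma$, the first bound increases and the second decreases, and their limits agree at $\gamma=G/(G+L-1)$. This gives the second claim. ∎

**Remark 3.** Below the tipping point, the best distortion of a deterministic majority-safe rule lies asymptotically between $L$ and $1+2\lambda$. These bounds start at $\sqrt{13}\approx3.61$ and $2+\sqrt5\approx4.24$ for $\sigma=\mu=0$, and meet at $5$ when $7\sigma+6\mu=1$. In particular, majority safety excludes distortion $3$ even when there are no sybils.

## 5 Distortion of Sybil-Resilient Parameter Update

A community often has to revise several parameters together, or to choose a point in a network. We therefore let $(A,d)$ be any proper metric space. Let $V^+$ be the multiset of points reported on the ballots.

**Definition 8** (Anchored Median Rule). Let

$$F(y)=\sum_{v\in V^+}d(v,y)+q\,d(r,y).$$

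Among the minimizers of $F$, elect one that is closest to $r$.

Since $A$ is proper, the minimizers form a nonempty compact set, so the rule is well defined. On the line it is the Reality-Enforcing median of Meir et al., which generalizes the Suppress Outer-$\sigma$ rule of Shahaf et al.

**Theorem 5** (Resilience in Every Proper Space). *The Anchored Median Rule is cost-safe and has distortion at most $\Lambda$. For even $h$ and $|A|\ge2$, no cost-safe rule does better.*

*Proof.* The function $F-C-q\,d(r,\cdot)$ is a signed sum of distance functions, one for each voting sybil and each genuine abstainer. There are at most $q$ of these, so the function is $q$-Lipschitz. Hence, for all $x,y\in A$,

$$C(x)-C(y)\le F(x)-F(y)+q\,\big(d(x,y)+d(r,y)-d(r,x)\big).\tag{5}$$

Let $x$ be the outcome. If $x\ne r$, then $F(x)<F(r)$ by the tie-breaking, and (5) with $y=r$ gives $C(x)<C(r)$. This proves safety.

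For any $y$, summing the triangle inequality over $H$ gives $h\,d(x,y)\le C(x)+C(y)$. Together with (5) and $F(x)\le F(y)$, this yields

$$C(x)-C(y)\le2q\,d(x,y)\le\varepsilon\,\big(C(x)+C(y)\big).$$

So $C(x)\le\Lambda\,C(y)$. Optimality is Theorem 1. ∎

**Staying Between the Status Quo and the Median.** On the line, earlier work guarantees that the update moves toward the genuine median and does not pass it. We determine the spaces to which this guarantee extends at no loss in distortion.

**Definition 9** (Median Space). A *median of the triple* $x,y,z$ is a point of $I(x,y)\cap I(y,z)\cap I(x,z)$. A metric space is *median* if every triple has exactly one median.

Examples include trees, hypercubes, grids, and $\mathbb R^k$ with the $\ell_1$ distance. We use the following standard fact [van de Vel, 1993; Chatterji et al., 2010]. Every finite subset of a median space lies in a finite set $Y$ that is closed under medians of triples. Such a $Y$ is isometric to a subset of a cube $\{0,1\}^k$ with a positively weighted Hamming distance. In these coordinates the median of a triple is its coordinatewise majority.

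The next lemma follows from the majority description of medians [Bandelt and Barthélemy, 1984]. We include the proof.

**Lemma 4** (Moving Toward a Median). *In a median space, if $m$ is a genuine median and $y\in I(x,m)$, then $C(y)\le C(x)$.*

*Proof.* Take $Y$ as above, containing $x$, $y$, $m$ and the locations of $H$. On $Y$, the cost $C$ is a sum of one term per coordinate. For each coordinate $i$ in which a strict majority of $H$ agrees, let $K_i$ be the set of points of $Y$ that take the majority value.

Any two of the sets $K_i$ contain a common agent. By induction, all of them have a common point. Indeed, given $j\ge3$ of the sets, choose three of them. For each of the three, take a point lying in the other $j-1$ sets. The median of these three points lies in all $j$ sets.

A point of $Y$ that lies in every $K_i$ minimizes each coordinate term of $C$. Since $m$ minimizes $C$, it also minimizes each term. Finally, $y\in I(x,m)$ means that $y_i\in\{x_i,m_i\}$ for all $i$. So each term of $C(y)$ is at most the corresponding term of $C(x)$. ∎

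**Theorem 6** (Characterization of Median Safety). *Let $A$ be a proper metric space.*

1. *If $A$ is median, then the Anchored Median Rule is median-safe for every $r$.*
2. *If $A$ is not median, then there are $r\in A$ and $\eta>0$ with the following property. For all sufficiently large even $n$, all $s\ge1$ and $p=0$, every median-safe rule has distortion at least $1+\eta$.*

*Consequently, $A$ admits a median-safe rule of distortion at most $\Lambda$ for all $r,n,s,p$ if and only if it is median.*

*Proof.* For the first part, let $x$ be the outcome, let $m$ be a genuine median, and let $y$ be the median of the triple $r,x,m$. Since $y\in I(r,x)$, the last term of (5) vanishes. Since $y\in I(x,m)$, Lemma 4 applies, and so

$$0\le C(x)-C(y)\le F(x)-F(y).$$

Thus $y$ also minimizes $F$. As $d(r,y)=d(r,x)-d(x,y)$, the tie-breaking forces $x=y\in I(r,m)$.

For the second part, take a triple $r,a,b$ that does not have exactly one median. Necessarily $a\ne b$. If the triple has no median, put $u=a$ and $u'=b$. Otherwise, let $u\ne u'$ be two of its medians. In both cases $u,u'\in I(a,b)$. Let $K=I(r,u)\cap I(r,u')$, which is compact and contains $r$.

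We claim that $K\cap I(a,b)=\emptyset$. In the first case, a point of this intersection would be a median. In the second case, a point $x$ of the intersection satisfies

$$2d(r,x)\ge d(r,a)+d(r,b)-d(a,b)=2d(r,u)=2d(r,u').$$

Since $x\in I(r,u)\cap I(r,u')$, this forces $u=x=u'$, a contradiction. By compactness, there is $\eta>0$ with $d(a,x)+d(x,b)\ge(1+2\eta)\,d(a,b)$ for all $x\in K$.

Let $n=2j+2$, with $j$ ballots at $a$, $j$ at $b$, one at $u$ and one at $u'$. If the last ballot is the only sybil, then $C(y)=j\,(d(a,y)+d(y,b))+d(u,y)$, whose unique minimizer is $u$. Symmetrically, $u'$ may be the unique genuine median. So a median-safe rule must elect a point $x\in K$. If in fact there are no sybils, then

$$C(x)\ge j(1+2\eta)\,d(a,b)\qquad\text{and}\qquad C(u)=j\,d(a,b)+d(u,u').$$

The ratio exceeds $1+\eta$ for large $j$.

For the last assertion, one direction is the first part together with Theorem 5. The other follows from the second part, because $\Lambda\to1$ when $s=1$, $p=0$ and $n\to\infty$. ∎

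**Remark 4.** In Euclidean space of dimension at least two, the loss is unbounded. Take $a$ and $b$ close together and not collinear with $r$. Then $K=\{r\}$ in the proof above, and the ratio $(d(r,a)+d(r,b))/d(a,b)$ can be arbitrarily large. So with $p=0$ and $n$ even, median safety against a single sybil already excludes finite distortion, while cost safety permits distortion $\Lambda$.

## 6 Discussion

The condition $3\sigma+2\mu<1$ was known to let a safe rule follow the genuine agents when they are united. For metric preferences, it also lets a majority-safe or cost-safe rule serve them within a bounded factor of the optimum when they are divided. For lotteries that are safe in expectation, for deterministic rules with $7\sigma+6\mu\ge1$, and for cost-safe updates, having many alternatives costs no more than having one proposal. Several questions remain.

**Small penetration.** For $7\sigma+6\mu<1$ we leave a gap between $L$ and $1+2\lambda$. Algorithm 1 uses only pairwise counts, and a rule that uses the full rankings might narrow it.

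**Further settings.** Multiwinner elections and participatory budgeting also have a natural status quo, but their costs are usually not distances to a single point. They will need other arguments.

**Random participation.** Our bounds treat abstainers as chosen by an adversary. Meir et al. obtain better safety–liveness tradeoffs under random participation and under delegation, and the distortion in those models is open.
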